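\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=2.5cm]{geometry}
\usepackage[title]{appendix}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Noise Thresholds for Entropic Optimal Transport Eigenmaps of High-Dimensional Datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The singular vectors of the entropic optimal transport (EOT) plan between two datasets give a joint embedding that tolerates strong high-dimensional noise. Landa, Kluger, and Ma proved that, under a latent manifold model in dimension $p$, the plan concentrates around a population kernel for noise levels up to $p^{-1/4}(\log p)^{-1/2}$. At that level their error bound decays like $(\log p)^{-1/2}$. We obtain polynomial rates and find the exact noise level at which concentration ends. Our noise vectors are independent across points and are linear images of vectors with independent sub-Gaussian coordinates. We show that, up to a polynomially small relative error, every entry of the plan is a population kernel times an explicit noise factor. This factor averages out in operator norm, and the embedding converges uniformly over the data points. The kernel contains a new term that compares noise covariances, so invariance to heteroskedastic noise can fail at the level $p^{-1/4}$. For homoskedastic noise and sample sizes $m\le n$, operator-norm concentration has a sharp threshold in an explicit noise parameter. The threshold is $\sqrt2-1$ when $n/m$ is bounded and $1$ when $n/m\to\infty$. Between these values, the embedding of two datasets of equal size collapses onto a vanishing fraction of the points, and capping the entries of the plan repairs it.
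\end{abstract}

\section{Introduction}
Measurements of one system taken in two experiments rarely agree. Each dataset carries its own shift, distortion, and noise, and in high dimension the noise vectors can be much longer than the signal. A method that aligns such datasets should therefore come with a description of how noise affects its output and of how much noise it can absorb.

We study these questions for \textit{EOT eigenmaps}, introduced by Landa, Kluger, and Ma~\cite{LKM}. Given $\mathcal X=\{x_1,\dots,x_m\}\subset\RR^p$ and $\mathcal Y=\{y_1,\dots,y_n\}\subset\RR^p$ with $m\le n$, the method computes the EOT plan $W\in\RR^{m\times n}$ with regularization $\eps$ and embeds both datasets by its singular vectors. In the model of~\cite{LKM}, the data are corrupted images of latent points $\bar x_i,\bar y_j$ on a common manifold, and the noise has sub-Gaussian norm at most $E\lesssim p^{-1/4}(\log p)^{-1/2}$. The main theorem of~\cite{LKM} states that for fixed $\eps$, with high probability,
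\begin{equation}\label{eq:LKM}
\max_{i,j}\left|\sqrt{mn}\,W_{ij}-\cW_\eps(\cA\bar x_i,\cA\bar y_j)\right|\lesssim\max\left\{E\sqrt{\log p},\;E^2\sqrt{p\log p},\;\sqrt{\frac{\log m}{m}}\right\}.
\end{equation}
Here $\cW_\eps$ is a doubly stochastic Gaussian kernel and $\cA$ is the geometric mean of the two distortions.

The middle term of~\eqref{eq:LKM} comes from inner products between noise vectors. It is what restricts $E$, and at the largest permitted $E$ it is of order $(\log p)^{-1/2}$. The bound leaves open whether the embedding is really this sensitive and what happens under stronger noise. Spectral convergence is listed in~\cite{LKM} as a problem for future work.

\subsection{Approach and contributions}
We keep the noise inner products inside the kernel and let them average over its rows and columns. This requires the noise to be independent across data points, which~\cite{LKM} does not assume. Without some such condition, an error of order $E^2\sqrt p$ is unavoidable even in operator norm (Remark~\ref{rem:dep}).

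First, in Section~\ref{sec:conc}, we remove the middle term of~\eqref{eq:LKM} under the noise model of Assumption~\ref{as:noise}. Theorem~\ref{thm:main} shows that for $E\lesssim p^{-1/4}$, each entry $\sqrt{mn}\,W_{ij}$ is the product of a population kernel and an explicit noise factor, with relative error $O(E\sqrt{\log p}+\sqrt{\log m/m})$. The same rate holds in operator norm with no noise factor. At the largest noise level of~\cite{LKM}, this replaces $(\log p)^{-1/2}$ by $p^{-1/4}+\sqrt{\log m/m}$. The population kernel equals $\cW_\eps$ if either dataset has homoskedastic noise. In general it also favors pairs of points with similar noise covariances. For arbitrary independent sub-Gaussian noise vectors, Proposition~\ref{prop:subg} gives the same two conclusions around $\cW_\eps$, with the middle term replaced by $E^4p$.

Then, we follow the plan to the largest noise it can tolerate. For noise with covariance $E^2I_p$, the relevant parameter is
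\[
\theta=\frac{E^2}{\eps}\sqrt{\frac{2p}{\log m}} .
\]
Theorems~\ref{thm:main}, \ref{thm:strong}, and~\ref{thm:sharp} give the following picture. If $n/m$ is bounded, the plan concentrates in operator norm for $\theta<\sqrt2-1$, and it does not for $\sqrt2-1<\theta<1$ or $\theta>1$. If $n/m\to\infty$, however slowly, it concentrates for $\theta<1$ and does not for $\theta>1$. The admissible noise level thus exceeds that of~\cite{LKM} by a logarithmic factor, and no further gain is possible at fixed $\eps$.

Lastly, we draw consequences for the embedding. Below the first threshold it converges uniformly over the data points (Section~\ref{sec:emb}). Between the thresholds and for $m=n$, it localizes on a vanishing fraction of the points (Section~\ref{sec:above}). Capping the entries of $W$ restores convergence for all $\theta<1$.

\subsection{Related work}
\textbf{Kernel methods under high-dimensional noise.} El Karoui~\cite{ElK} described how high-dimensional noise biases kernel matrices. Doubly stochastic scaling removes this bias for a single dataset~\cite{LCK,LC,CL}, and~\cite{LKM}, the work closest to ours, treats two datasets. These analyses make every noise inner product negligible. Ding and Ma~\cite{DM} prove spectral convergence for a different two-dataset embedding when the signal dominates the noise. Near our thresholds, the noise multiplies individual kernel entries by powers of $n$.

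\textbf{Statistics of entropic transport.} Rates for empirical potentials and plans are given in~\cite{RS}, and more recently, with attention to the dependence on $\eps$, in~\cite{Bel,GNS}. Li, Kluger, and Landa~\cite{LiKL} prove an analog of~\eqref{eq:LKM} for density-reweighted plans between noiseless samples. These results compare an empirical problem with the population problem for the observed distributions. Our concern is the relation between the observed plan and the latent variables.

\textbf{Scaling of random matrices.} Landa~\cite{Lan} proved concentration of scaling factors for matrices with entries bounded above and below that are independent within each row and each column. We borrow the use of row-wise and column-wise independence from that work. Duan, Lyu, and Powell~\cite{DLP} treat independent sub-exponential entries, and prove an $\ell^\infty$ stability theorem by linearizing the scaling equations. We linearize as well. Both earlier stability results start from a matrix whose row and column sums are all nearly correct, and the operator-norm bounds in both papers assume independent entries. Our entries are dependent and heavy-tailed, and above the first threshold some column sums are too large by a power of $n$. Lemma~\ref{lem:scale} is designed for this situation.

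\textbf{Random exponentials.} The value $\theta=1$ is the freezing point of Derrida's random energy model~\cite{Der,BBM}. Our proof of failure above it adapts the integration by parts used for spin glass overlaps~\cite{Tal} to a plan with two prescribed marginals. That isolated large entries create localized eigenvectors is known for heavy-tailed random matrices~\cite{ABP}. Capping is in the spirit of the regularization of sparse random graphs~\cite{LLV}.

\section{The EOT plan and the embedding}
We use the normalization of~\cite{LKM}. For $\eps>0$, the EOT plan is
\[
W_{ij}=\alpha_iK_{ij}\beta_j,\qquad K_{ij}=\exp\{-\|x_i-y_j\|_2^2/\eps\},
\]
where the positive factors $\alpha_i,\beta_j$ make all row sums equal to $\sqrt{n/m}$ and all column sums equal to $\sqrt{m/n}$. For any positive matrix, such factors exist and are unique up to $(\alpha,\beta)\mapsto(s\alpha,\beta/s)$~\cite{Sin}. In particular, multiplying the rows and columns of $K$ by positive numbers does not change $W$.

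Let $1=s_1>s_2\ge\dots\ge s_m$ be the singular values of $W$, with left and right singular vectors $\mathbf u_k$ and $\mathbf v_k$. The vectors $\mathbf u_1,\mathbf v_1$ are constant. EOT eigenmaps assigns to $x_i$ the coordinates $\sqrt m\,\mathbf u_k[i]$ and to $y_j$ the coordinates $\sqrt n\,\mathbf v_k[j]$, for the first few $k\ge2$, possibly weighted by a power of $s_k$.

For $0<u\le1$ we also consider the \textit{capped plan}
\[
W^{[u]}_{ij}=\min\{W_{ij},\,u\sqrt{m/n}\},
\]
in which no entry exceeds a fraction $u$ of the prescribed column sum. Note that $W^{[1]}=W$.

\section{Analysis under a latent manifold model with strong noise}
\subsection{Model and assumptions}
The latent points $\bar x_1,\dots,\bar x_m,\bar y_1,\dots,\bar y_n$ are i.i.d.\ from a distribution with compact support $\mathcal M\subset\RR^r$. One may think of $\mathcal M$ as a manifold, but we use no smoothness. As in~\cite{LKM}, we observe
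\begin{equation}\label{eq:model}
x_i=\nu_1+\mathcal U\cA_1\bar x_i+\mathcal V_1z_i^{(1)}+\eta_i,\qquad y_j=\nu_2+\mathcal U\cA_2\bar y_j+\mathcal V_2z_j^{(2)}+\zeta_j .
\end{equation}
The translations $\nu_1,\nu_2$ are arbitrary, the matrix $[\,\mathcal U\ \mathcal V_1\ \mathcal V_2]$ has orthonormal columns, and $\cA_1,\cA_2$ are commuting symmetric positive definite matrices. The $z_i^{(1)},z_j^{(2)}$ are nuisance variables and $\eta_i,\zeta_j$ are noise. We set $\cA=(\cA_1\cA_2)^{1/2}$. Throughout, $C_0\ge1$ and $0<\gamma\le1$ are fixed, and $\|\cdot\|_2$ of a matrix is its operator norm.

\begin{assump}\label{as:basic}
The norms of $\cA_1$, $\cA_2$, all nuisance variables, and all points of $\mathcal M$ are at most $C_0$. Moreover, $\min\{m,p\}\ge n^\gamma$.
\end{assump}

These are the boundedness and growth conditions of~\cite{LKM}. The next assumption describes the noise.

\begin{assump}\label{as:noise}
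We have $\eta_i=B_i\xi_i$ and $\zeta_j=B_j'\xi_j'$, where $B_i,B_j'\in\RR^{p\times p}$ are possibly random and have operator norm at most $E$. Let $\cF$ be generated by these matrices, the latent points, and the nuisance variables. Given $\cF$, the coordinates of all $\xi_i$ and $\xi_j'$ are independent, with mean $0$, variance $1$, and sub-Gaussian norm at most $C_0$. With $\Sigma_i=B_iB_i^T$ and $\Gamma_j=B_j'B_j'^T$, the pairs $X_i=(\bar x_i,\Sigma_i)$ and $Y_j=(\bar y_j,\Gamma_j)$ are all independent, with laws $\mu_1$ and $\mu_2$ respectively.
\end{assump}

This covers Gaussian noise with any covariance of norm at most $E^2$, as well as many discrete distributions. The covariance may depend on the latent point. We call a dataset \textit{homoskedastic} if its noise covariance is deterministic. Let $\bar\Sigma=\EE\Sigma_1$ and $\bar\Gamma=\EE\Gamma_1$.

\begin{assump}\label{as:level}
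$E^4p\le C_0\log m$, and $|\tr\{(\Sigma_1-\bar\Sigma)(\Gamma_1-\bar\Gamma)\}|\le C_0$ almost surely.
\end{assump}

The second condition is automatic if $E^4p\le C_0$, which includes all noise levels of~\cite{LKM}. It is also automatic if one of the datasets is homoskedastic.

We fix $\eps,\tau>0$ and a margin $0<\kappa\le1/2$. The letters $C,c$ denote positive constants that depend only on $C_0,\gamma,\eps,\tau,\kappa$. All statements hold for $n\ge n_0$, where $n_0$ depends on the same quantities.

\subsection{Concentration of the EOT plan around a population form}\label{sec:conc}
The kernel $\cW_\eps$ of~\cite{LKM} is the diagonal scaling of $\exp\{-\|x-y\|_2^2/\eps\}$ that is doubly stochastic for the law of $\cA\bar x_1$. We need a version that also depends on the noise covariances. For $X=(x,\Sigma)$ and $Y=(y,\Gamma)$ in the supports of $\mu_1$ and $\mu_2$, let
\begin{equation}\label{eq:lift}
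\cW^\sharp(X,Y)=\rho_1(X)\exp\left\{-\frac{\|\cA(x-y)\|_2^2}{\eps}-\frac{\|\Sigma-\Gamma\|_F^2}{\eps^2}\right\}\rho_2(Y),
\end{equation}
where $\rho_1,\rho_2>0$ are chosen so that $\int\cW^\sharp(X,\cdot)\,d\mu_2=\int\cW^\sharp(\cdot,Y)\,d\mu_1=1$. A continuous positive kernel on compact supports has exactly one such scaled version~\cite{BLN}. If either dataset is homoskedastic, the covariance term is absorbed into $\rho_1$ or $\rho_2$, and $\cW^\sharp(X,Y)=\cW_\eps(\cA x,\cA y)$. We write
\[
G_{ij}=\cW^\sharp(X_i,Y_j),\qquad W^\sharp=G/\sqrt{mn}.
\]

The noise factor $M_{ij}$ is defined by
\[
Z_{ij}=\frac2\eps\langle\eta_i,\zeta_j\rangle,\qquad v_{ij}=\operatorname{Var}(Z_{ij}\mid\cF)=\frac4{\eps^2}\tr\{\Sigma_i\Gamma_j\},\qquad M_{ij}=e^{Z_{ij}-v_{ij}/2}.
\]
Let $v$ be the essential supremum of $v_{11}$. The noise parameter and its first threshold are
\begin{equation}\label{eq:theta}
\theta=\sqrt{\frac{v}{2\log m}},\qquad \theta_1=\sqrt{1+\ell}-\sqrt\ell,\qquad\text{where }\ \ell=\frac{\log n}{\log m}\in[1,1/\gamma].
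\end{equation}
If $n/m$ is bounded, then $\theta_1\to\sqrt2-1$.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{as:basic}--\ref{as:level}, the bound
\begin{equation}\label{eq:main}
\max_{i,j}\left|\frac{\sqrt{mn}\,W_{ij}}{G_{ij}M_{ij}}-1\right|+\left\|W-\frac{G}{\sqrt{mn}}\right\|_2\le C\Delta
\end{equation}
holds in each of the following cases.
\begin{enumerate}
\item[(a)] If $E^4p\le C_0$, it holds with $\Delta=E\sqrt{\log p}+\sqrt{\log m/m}$, with probability at least $1-n^{-\tau}$.
\item[(b)] If $\theta\le\theta_1-\kappa$, it holds with $\Delta=n^{-c}$, with probability at least $1-n^{-c}$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:main}. The theorem shows that the noise inner products pass into the individual entries through $M_{ij}$, while the scaling factors and the operator feel only their variances. The factor $M_{ij}$ cannot be dropped from the entrywise bound. For Gaussian noise with covariance $E^2I_p$, the $Z_{1j}$ are i.i.d.\ Gaussian given $\eta_1$, and their maximum is of order $E^2\sqrt{p\log n}$. This is the middle term of~\eqref{eq:LKM} when $p$ is polynomial in $n$.

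Above $\theta_1$, some $M_{ij}$ can exceed $m$, whereas the column sums force $\sqrt{mn}\,W_{ij}\le m$. The scaling factors of the affected rows and columns must then shrink. The next theorem, also proved in Appendix~\ref{app:main}, shows that this disturbance does not spread as long as $\theta<1$.

\begin{thm}\label{thm:strong}
Suppose that Assumptions~\ref{as:basic}--\ref{as:level} hold and $\theta\le1-\kappa$. Then the following holds with probability at least $1-n^{-\tau}$. There are $\sigma_i,\sigma_j'\in[0,1)$ with $\frac1m\sum_i\sigma_i+\frac1n\sum_j\sigma_j'\le n^{-c}$ such that, uniformly in $i$ and $j$,
\begin{equation}\label{eq:strongentry}
\sqrt{mn}\,W_{ij}=(1-\sigma_i)(1-\sigma_j')\,G_{ij}M_{ij}\left(1+O(n^{-c})\right).
\end{equation}
Moreover, for all $u\in[n^{-c},1]$,
\begin{equation}\label{eq:strongop}
\|W^{[u]}-W^\sharp\|_2\le n^{-c}+C\sqrt{um/n}.
\end{equation}
\end{thm}

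Taking $u=1$ shows that $W$ itself concentrates whenever $n/m\to\infty$. Taking, for example, $u=1/\log m$ gives a matrix that concentrates for all sample sizes allowed by Assumption~\ref{as:basic}, and that is computed without knowledge of the noise.

At the noise levels of~\cite{LKM}, independence across points already improves~\eqref{eq:LKM}, with no condition on the coordinates. The following result is proved in Appendix~\ref{app:subg}.

\begin{prop}\label{prop:subg}
Suppose that Assumption~\ref{as:basic} holds. Suppose also that, given the latent and nuisance variables, the noise vectors are independent, have mean zero, and have sub-Gaussian norm at most $E\le C_0p^{-1/4}(\log p)^{-1/2}$. Then, with probability at least $1-n^{-\tau}$, the bound~\eqref{eq:main} holds with
\[
G_{ij}=\cW_\eps(\cA\bar x_i,\cA\bar y_j),\qquad M_{ij}=e^{Z_{ij}},\qquad \Delta=E\sqrt{\log p}+E^4p+\sqrt{\log m/m}.
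\]
\end{prop}

\begin{rem}\label{rem:dep}
Independence cannot simply be omitted. Take $\eta_i=b_i\eta$ and $\zeta_j=b_j'\zeta$, with independent uniform signs $b_i,b_j'$ and independent $\eta,\zeta\sim N(0,E^2I_p)$. This is allowed in~\cite{LKM}. With $Z=2\langle\eta,\zeta\rangle/\eps$, the factor $e^{Z_{ij}}$ is proportional to $1+b_ib_j'\tanh Z$. The reduction in Appendix~\ref{app:reduce} and Lemma~\ref{lem:scale}, with $G=A$ and $S=0$, give
\[
\sqrt{mn}\,W_{ij}=\cW_\eps(\cA\bar x_i,\cA\bar y_j)(1+b_ib_j'\tanh Z)+O\big(E\sqrt{\log p}+\sqrt{\log m/m}\big).
\]
Testing against the sign vectors shows that the term $\tanh Z$, which is typically of order $E^2\sqrt p$, survives in operator norm.
\end{rem}

\subsection{Population interpretation of the spectral embedding}\label{sec:emb}
Let $\mathscr W:L^2(\mu_2)\to L^2(\mu_1)$ be the integral operator with kernel $\cW^\sharp$. Denote its singular values by $1=\lambda_1>\lambda_2\ge\cdots$ and its left and right singular functions by $\phi_k,\phi_k'$. If either dataset is homoskedastic, the nonzero singular values are the eigenvalues of $\cW_\eps$, and $\phi_k$ and $\phi_k'$ are the same eigenfunction evaluated at $\cA x$ and $\cA y$. This is the population embedding proposed in~\cite{LKM}.

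\begin{cor}\label{cor:emb}
Let $k\ge2$ satisfy $\min\{\lambda_{k-1}-\lambda_k,\lambda_k-\lambda_{k+1}\}\ge\kappa$. In either case of Theorem~\ref{thm:main}, with the corresponding $\Delta$ and probability, and for a suitable common sign of $(\mathbf u_k,\mathbf v_k)$,
\[
|s_k-\lambda_k|+\max_i\left|\sqrt m\,\mathbf u_k[i]-\phi_k(X_i)\right|+\max_j\left|\sqrt n\,\mathbf v_k[j]-\phi_k'(Y_j)\right|\le C\Delta .
\]
In the setting of Theorem~\ref{thm:strong}, the same holds for $W^{[u]}$, with root mean squares in place of the maxima and with the right-hand side of~\eqref{eq:strongop} in place of $\Delta$.
\end{cor}

The proof is in Appendix~\ref{app:emb}. The corollary also shows what happens when both datasets are heteroskedastic. Let $\Sigma_i=\frac12E^2(1+b_i)I_p$ and $\Gamma_j=\frac12E^2(1+b_j')I_p$, with uniform signs $b_i,b_j'$ independent of the latent points. Then~\eqref{eq:lift} becomes
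\[
\cW^\sharp=\cW_\eps(\cA x,\cA y)\,(1+\lambda_*bb'),\qquad \lambda_*=\tanh\frac{E^4p}{2\eps^2}.
\]
The sign $b$ is a singular function with singular value $\lambda_*$. When $E^4p$ is a large enough constant, $\lambda_*$ exceeds the second eigenvalue of $\cW_\eps$. The first embedding coordinate then sorts the points by noise level and says nothing about their latent positions. For small $E^4p$, the same example shows that the term $E^4p$ in Proposition~\ref{prop:subg} is necessary.

\subsection{Behavior above the thresholds}\label{sec:above}
Both thresholds are exact, for every distribution of the noise coordinates allowed by Assumption~\ref{as:noise}. The proof is in Appendix~\ref{app:sharp}.

\begin{thm}\label{thm:sharp}
Suppose that Assumptions~\ref{as:basic}--\ref{as:level} hold and both datasets are homoskedastic.
\begin{enumerate}
\item[(a)] If $\theta_1+\kappa\le\theta\le1-\kappa$, the following statements hold with probability at least $1-n^{-c}$.
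\begin{enumerate}
\item[(i)] Some entry satisfies $\sqrt{mn}\,W_{ij}\le n^{-c}G_{ij}M_{ij}$.
\item[(ii)] If $n\le C_0m$, then $\|W-W^\sharp\|_2$ and all $s_k$ with $k\le n^c$ are at least $\sqrt{m/n}-n^{-c}$.
\item[(iii)] If $m=n$, there is a set of at most $n^{1-c}$ data points outside of which $\mathbf u_k$ and $\mathbf v_k$ have Euclidean norm at most $n^{-c}$, for all $2\le k\le n^c$.
\end{enumerate}
\item[(b)] If $\theta\ge1$, then $\EE\|W\|_F/\sqrt m$ and $\EE\|W-W^\sharp\|_2$ are both at least $(1-1/\theta)/\sqrt2-n^{-c}$.
\end{enumerate}
\end{thm}

The two failures are of different kinds. In part (a), a few pairs of points have such well-aligned noise that the plan matches them to each other. Each pair creates a singular value near $\sqrt{m/n}$. This is harmless when $n\gg m$, but it displaces the entire embedding when $m=n$. In part (b), $W$ has on average a positive fraction of singular values of order one. No uniformly bounded kernel can then approximate it in operator norm.

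\section{Discussion}
Several questions remain. We have not treated the critical values $\theta=\theta_1$ and $\theta=1$. Our constants depend on $\eps$, which is fixed, as it is in the main theorem of~\cite{LKM}. The lower bounds concern homoskedastic noise; for heteroskedastic noise, $\theta$ is a worst-case parameter and the true thresholds may be larger. It would also be useful to drop the second condition in Assumption~\ref{as:level}, in which case $\cW^\sharp$ need not be bounded. Finally, Remark~\ref{rem:dep} rules out arbitrary dependence between noise vectors, but leaves room for weak dependence.

\begin{thebibliography}{99}\small
\bibitem{ABP} A.~Auffinger, G.~Ben Arous, and S.~P\'ech\'e. Poisson convergence for the largest eigenvalues of heavy tailed random matrices. \textit{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 45, 2009.
\bibitem{Bel} D.~Belomestny. Uniform statistical convergence of empirical Sinkhorn potentials with exponential and polynomial dependence on the regularization parameter. arXiv:2608.29152.
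\bibitem{BBM} G.~Ben Arous, L.~Bogachev, and S.~Molchanov. Limit theorems for sums of random exponentials. \textit{Probab. Theory Related Fields}, 132, 2005.
\bibitem{BLN} J.~Borwein, A.~Lewis, and R.~Nussbaum. Entropy minimization, DAD problems, and doubly stochastic kernels. \textit{J. Funct. Anal.}, 123, 1994.
\bibitem{CL} X.~Cheng and B.~Landa. Bi-stochastically normalized graph Laplacian: convergence to manifold Laplacian and robustness to outlier noise. arXiv:2206.11386.
\bibitem{Der} B.~Derrida. Random-energy model: an exactly solvable model of disordered systems. \textit{Phys. Rev. B}, 24, 1981.
\bibitem{DM} X.~Ding and R.~Ma. Kernel spectral joint embeddings for high-dimensional noisy datasets using duo-landmark integral operators. arXiv:2405.12317.
\bibitem{DLP} D.~Duan, H.~Lyu, and W.~Powell. Scaling limit of Sinkhorn-rescaled random matrices via stability of static Schr\"odinger bridges. arXiv:2604.23461.
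\bibitem{ElK} N.~El Karoui. On information plus noise kernel random matrices. \textit{Ann. Statist.}, 38, 2010.
\bibitem{GNS} A.~Gonz\'alez-Sanz, M.~Nutz, and A.~Stromme. Finite-sample bounds for regularized optimal transport. arXiv:2606.25947.
\bibitem{Lan} B.~Landa. Scaling positive random matrices: concentration and asymptotic convergence. arXiv:2012.06393.
\bibitem{LC} B.~Landa and X.~Cheng. Robust inference of manifold density and geometry by doubly stochastic scaling. arXiv:2209.08004.
\bibitem{LCK} B.~Landa, R.~Coifman, and Y.~Kluger. Doubly-stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise. arXiv:2006.00402.
\bibitem{LKM} B.~Landa, Y.~Kluger, and R.~Ma. Entropic optimal transport eigenmaps for nonlinear alignment and joint embedding of high-dimensional datasets. arXiv:2407.01718.
\bibitem{LLV} C.~Le, E.~Levina, and R.~Vershynin. Concentration and regularization of random graphs. \textit{Random Structures Algorithms}, 51, 2017.
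\bibitem{LiKL} K.~Li, Y.~Kluger, and B.~Landa. Density-reweighted entropic optimal transport: decoupling geometry from sampling density. arXiv:2608.16506.
\bibitem{Pin} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \textit{Ann. Probab.}, 22, 1994.
\bibitem{RS} P.~Rigollet and A.~Stromme. On the sample complexity of entropic optimal transport. arXiv:2206.13472.
\bibitem{RBD} L.~Rosasco, M.~Belkin, and E.~De Vito. On learning with integral operators. \textit{J. Mach. Learn. Res.}, 11, 2010.
\bibitem{RV} M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \textit{Electron. Commun. Probab.}, 18, 2013.
\bibitem{Sin} R.~Sinkhorn. Diagonal equivalence to matrices with prescribed row and column sums. \textit{Amer. Math. Monthly}, 74, 1967.
\bibitem{Tal} M.~Talagrand. \textit{Mean Field Models for Spin Glasses, Volume I}. Springer, 2011.
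\bibitem{Tro} J.~Tropp. User-friendly tail bounds for sums of random matrices. \textit{Found. Comput. Math.}, 12, 2012.
\bibitem{Ver} R.~Vershynin. \textit{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\begin{appendices}
\section{Supporting lemmas and definitions}
\subsection{Notation and standard inequalities}
A bound holds \textit{with high probability} (w.h.p.) if, for each fixed $\tau$, it holds with probability at least $1-n^{-\tau}$ for suitable constants and large $n$. This notion is preserved by union bounds over polynomially many events. Assumption~\ref{as:basic} gives $\log n\le\gamma^{-1}\min\{\log m,\log p\}$. We use the following facts, each of which holds w.h.p.
\begin{enumerate}
\item[(F1)] (Bernstein~\cite{Ver}.) If the $U_k$ are independent, $|U_k|\le b$, and $\sum\EE U_k^2\le w$, then $|\sum(U_k-\EE U_k)|\le C(\sqrt{w\log n}+b\log n)$.
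\item[(F2)] (Chernoff~\cite{Tro}.) If the $U_k$ are independent positive semidefinite matrices of size at most $n$, possibly scalars, and $\|U_k\|_2\le b$, then $\|\sum U_k\|_2\le2\|\sum\EE U_k\|_2+Cb\log n$.
\item[(F3)] (Hanson--Wright~\cite{RV}.) If the coordinates of $\xi$ are as in Assumption~\ref{as:noise} and $F$ is fixed, then $|\xi^TF\xi-\tr F|\le C(\|F\|_F\sqrt{\log n}+\|F\|_2\log n)$.
\item[(F4)] A $k\times l$ matrix with independent mean-zero rows of sub-Gaussian norm at most $b$ has operator norm at most $Cb(\sqrt k+\sqrt l+\sqrt{\log n})$. Indeed, its bilinear form at fixed unit vectors has sub-Gaussian norm at most $Cb$, and one takes a union bound over $1/4$-nets of the two spheres~\cite[Section 4.4]{Ver}.
\item[(F5)] (Pinelis~\cite{Pin}.) The average of $k$ independent elements of a Hilbert space, each of norm at most $b$, is within $Cb\sqrt{\log n/k}$ of its mean.
\end{enumerate}

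On $\RR^m\times\RR^n$ we use the inner product $\langle(f,g),(f',g')\rangle_*=f^Tf'/m+g^Tg'/n$. The symbols $\|\cdot\|_*$ and $\|\cdot\|_\infty$ also denote the induced operator norms. Products and quotients of vectors are entrywise, $\one$ is the vector of ones, and $J$ is the $m\times n$ matrix of ones. For $A\in\RR^{m\times n}$ define
\[
T_A(f,g)=(Ag/n,\;A^Tf/m).
\]
Thus $T_A\one$ lists the row and column means of $A$. The operator $T_A$ is self-adjoint, and its nonzero eigenvalues are plus and minus the nonzero singular values of $A/\sqrt{mn}$. By the Schur test, $\|T_A\|_*^2$ is at most the largest row mean of $(|A_{ij}|)$ times its largest column mean. We also have
\[
\|h\|_*/\sqrt2\le\|h\|_\infty\le\sqrt n\,\|h\|_*,\qquad \|T_Ah\|_\infty\le\max_{i,j}|A_{ij}|\,\langle|h|,\one\rangle_*\le\sqrt2\max_{i,j}|A_{ij}|\,\|h\|_* .
\]

\subsection{Matrix scaling with a sparse unbounded part}
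The first lemma converts an operator-norm bound into a uniform one.

\begin{lem}\label{lem:res}
Fix $c_0,s_0>0$. If an operator $N$ on $\RR^m\times\RR^n$ satisfies $\|N\|_\infty\le4$ and $\|N\|_*\le n^{-c_0}$, then $\|(s-N)^{-1}\|_\infty\le C(c_0,s_0)$ for all $|s|\ge s_0$ and all large $n$.
\end{lem}
\begin{proof}
We always have $\|N^k\|_\infty\le4^k$. For $k\ge1/c_0$ we also have $\|N^k\|_\infty\le\sqrt{2n}\,n^{-c_0k}\le\sqrt2\,n^{-c_0k/2}$. Now sum the Neumann series.
\end{proof}

For a nonnegative matrix $S\in\RR^{m\times n}$, let $d_i$ and $d_j'$ count the nonzero entries in row $i$ and column $j$. Define $\bar\sigma\in\RR^m\times\RR^n$ by
\[
\bar\sigma=\Big(\big(\min\{1,d_im/n\}\big)_{i\le m},\ \big(\min\{1,d_j'\}\big)_{j\le n}\Big).
\]
The next lemma assumes nothing about the size of the entries of $S$.

\begin{lem}\label{lem:scale}
Fix $\Lambda\ge1$ and $c_0>0$. Let $G,A,S$ be nonnegative $m\times n$ matrices such that $A+S$ is positive, $\Lambda^{-1}\le G_{ij}\le\Lambda$, and
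\[
\max\{\|T_G\one-\one\|_\infty,\ \|T_A\one-\one\|_\infty,\ \|T_A\bar\sigma\|_\infty\}\le\delta,\qquad\|T_A-T_G\|_*\le n^{-c_0}.
\]
Let $\rho=(\alpha,\beta)$ scale $A+S$ to have all row and column means equal to $1$. Let $\sigma$ list the row and column means of $\diag(\alpha)S\diag(\beta)$. If $\delta$ is small enough and $n$ is large enough, then $0\le\sigma\le\bar\sigma$, $\langle\bar\sigma,\one\rangle_*\le4\delta$, and $\rho$ can be chosen so that, entrywise,
\[
\rho=(\one-\sigma)(1+O(\delta)).
\]
All constants depend only on $\Lambda$ and $c_0$.
\end{lem}
\begin{proof}
The columns of the scaled matrix sum to $m$, so each of its entries is at most $m$. This gives $\sigma\le\bar\sigma$. Since $T_A\one\ge1/2$, we have
\[
\langle\bar\sigma,\one\rangle_*\le2\langle\bar\sigma,T_A\one\rangle_*=2\langle T_A\bar\sigma,\one\rangle_*\le4\delta .
\]

\textit{Linear estimate.} Call $h=(f,g)$ \textit{balanced} if $f$ and $g$ have the same mean. For such $h$,
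\[
\langle h,(I+T_G)h\rangle_*\ge\frac1{mn}\sum_{i,j}G_{ij}(f_i+g_j)^2-\delta\|h\|_*^2\ge(\Lambda^{-1}-\delta)\|h\|_*^2 .
\]
Put $N=T_A-T_G$ and $e=(I+T_A)h$. As $\|N\|_*\le n^{-c_0}$, we obtain $\|h\|_*\le C\|e\|_*$, and hence $\|T_Gh\|_\infty\le C\|e\|_\infty$. Since $(I+N)h=e-T_Gh$ and $\|N\|_\infty\le2+2\delta$, Lemma~\ref{lem:res} gives
\begin{equation}\label{eq:lin}
\|h\|_\infty\le C\|(I+T_A)h\|_\infty\qquad\text{for all balanced }h.
\end{equation}

\textit{Nonlinear estimate.} Fix the scalar ambiguity in $\rho$ by requiring $h=T_A\rho-\one$ to be balanced. The scaling equations read $\rho(\one+h)=\one-\sigma$. If $\|h\|_\infty\le1/2$, then $\rho=\one-h+(h^2-\sigma)/(\one+h)$. Applying $T_A$ yields
\[
(I+T_A)h=T_A\one-\one+T_A\frac{h^2-\sigma}{\one+h}.
\]
We have $0\le T_A\sigma\le T_A\bar\sigma\le\delta$. By~\eqref{eq:lin}, there is therefore a constant $C_1\ge1$ such that
\begin{equation}\label{eq:boot}
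\|h\|_\infty\le1/2\quad\Longrightarrow\quad\|h\|_\infty\le C_1(\delta+\|h\|_\infty^2).
\end{equation}

\textit{Continuity.} For $w\in[0,1]$, replace $(G,A,S)$ by $((1-w)J+wG,\ (1-w)J+wA,\ wS)$. Since $\|T_J\bar\sigma\|_\infty\le4\delta$, the hypotheses hold along this path with $4\delta$ in place of $\delta$. Hence~\eqref{eq:boot} holds along the path after enlarging $C_1$. The normalized scaling factors of a positive matrix depend smoothly on it, by the implicit function theorem: the Jacobian of the scaling equations degenerates only in the direction of the scalar ambiguity. So $h$ is continuous in $w$, and it vanishes at $w=0$. If $\delta<1/(4C_1^2)$, then~\eqref{eq:boot} excludes the value $\|h\|_\infty=2C_1\delta$. Thus $\|h\|_\infty<2C_1\delta$ at $w=1$, and $\rho=(\one-\sigma)/(\one+h)$ has the stated form.
\end{proof}

\subsection{Reduction of the kernel}\label{app:reduce}
Write $\mathbf h_i=x_i-\nu_1-\eta_i$ and $\mathbf h_j'=y_j-\nu_2-\zeta_j$. These vectors are bounded, and $\langle\mathbf h_i,\mathbf h_j'\rangle=\langle\cA\bar x_i,\cA\bar y_j\rangle$. As observed in~\cite{LKM}, $K_{ij}$ agrees with $\exp\{2\langle x_i-\nu_1,y_j-\nu_2\rangle/\eps\}$ up to row and column factors. Likewise, $G_{ij}$ agrees with $\exp\{2\langle\mathbf h_i,\mathbf h_j'\rangle/\eps+v_{ij}/2\}$ up to such factors. Consequently $R:=\sqrt{mn}\,W$ is the scaling, with unit row and column means, of
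\begin{equation}\label{eq:reduce}
G_{ij}M_{ij}e^{Q_{ij}},\qquad Q_{ij}=\frac2\eps\big(\langle\mathbf h_i,\zeta_j\rangle+\langle\eta_i,\mathbf h_j'\rangle\big).
\end{equation}

Next, $\cW^\sharp(X,Y)=f(X)k(X,Y)g(Y)$ for some positive $f,g$, where
\[
k=\exp\big\{-\|\cA(x-y)\|_2^2/\eps+2\tr\{(\Sigma-\bar\Sigma)(\Gamma-\bar\Gamma)\}/\eps^2\big\}\in[e^{-C},e^C].
\]
The marginal conditions place $f(X)\int g$, $g(Y)\int f$, and $\int f\int g$ in $[e^{-C},e^C]$. Hence $\Lambda^{-1}\le\cW^\sharp\le\Lambda$ with $\Lambda=e^{4C}$. The same argument applies to $\cW_\eps$. The variables $Q_{ij}$ have sub-Gaussian norm at most $CE$, and (F1) applies to each row and column of $G$. So w.h.p.
\begin{equation}\label{eq:clean}
\max_{i,j}|Q_{ij}|\le CE\sqrt{\log p},\qquad\|T_G\one-\one\|_\infty\le C\sqrt{\log m/m}.
\end{equation}

\subsection{Conditional moments of the noise factor}
In the rest of this appendix, Assumptions~\ref{as:basic}--\ref{as:level} are in force. We write $\EE_\zeta$ for expectation given $\cF$ and all $\eta_i$. Set
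\[
\delta_0=E\sqrt{(1+E^4p)\log p}.
\]
Then $\delta_0\le Cp^{-1/4}(\log p)^{5/4}\le n^{-c}$.

\begin{lem}\label{lem:mgf}
Fix $t_*>0$, and let $w_{ij}=(2/\eps)B_j'^T\eta_i$, so that $Z_{ij}=\langle w_{ij},\xi_j'\rangle$. There is an event $\Omega$, determined by $\cF$ and the $\eta_i$, that holds w.h.p.\ conditionally on $\cF$ and on which
\begin{equation}\label{eq:gram}
\|w_{ij}\|_\infty\le CE^2\sqrt{\log p},\qquad\big|\langle w_{ij},w_{i'j}\rangle-v_{ij}1_{\{i=i'\}}\big|\le C\delta_0^2
\end{equation}
for all $i,i',j$. Moreover, on $\Omega$, for all $i\ne i'$, all $j$, and $|s|,|t|\le t_*$,
\begin{equation}\label{eq:mgf}
\log\EE_\zeta e^{sZ_{ij}+tZ_{i'j}}=\tfrac12(s^2v_{ij}+t^2v_{i'j})+O(\delta_0^2).
\end{equation}
The same holds on an event $\Omega'$ with the two datasets interchanged.
\end{lem}
\begin{proof}
We have $w_{ij}=F_{ij}\xi_i$ with $F_{ij}=(2/\eps)B_j'^TB_i$, where $\|F_{ij}\|_2\le CE^2$ and $\|F_{ij}\|_F^2=v_{ij}$. Each coordinate of $w_{ij}$ has sub-Gaussian norm at most $CE^2$. A union bound over the $mnp$ coordinates gives the first estimate.

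The inner product in~\eqref{eq:gram} is a quadratic form in independent coordinates, with mean $v_{ij}1_{\{i=i'\}}$. Its matrix has operator norm at most $CE^4$ and Frobenius norm at most $CE^4\sqrt p$. By (F3), it deviates from its mean by at most $CE^4\sqrt{p\log p}\le C\delta_0^2$.

Finally, each coordinate $\xi$ of $\xi_j'$ satisfies $\log\EE e^{z\xi}=z^2/2+O(|z|^3)$ for $|z|\le1$. Therefore
\begin{equation}\label{eq:cum}
\log\EE_\zeta e^{\langle w,\xi_j'\rangle}=\tfrac12\|w\|_2^2+O(\|w\|_\infty\|w\|_2^2)\qquad\text{if }\|w\|_\infty\le1 .
\end{equation}
Apply this to $w=sw_{ij}+tw_{i'j}$, using~\eqref{eq:gram} and $\|w\|_2^2\le C(1+E^4p)$.
\end{proof}

\subsection{Truncation of the noise factor}
Let $1\le L\le m$, and let $t\ge1$ be bounded by a constant. Call $(i,j)$ \textit{heavy} if $M_{ij}>L$, and \textit{light} otherwise. Split the matrix~\eqref{eq:reduce} as $A+S$, where $A$ holds the light entries and $S$ the heavy ones. Define
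\[
q=e^{t(t-1)v/2}L^{-t},\qquad V=\min\{e^v,L\},\qquad\delta=\delta_0+\sqrt{mq}+\sqrt{\frac{V\log n}m}+\frac{L\log n}m .
\]

\begin{lem}\label{lem:trunc}
Suppose that $\delta\le n^{-c_0}$ for a fixed $c_0>0$, and let $\phi\in\RR^m\times\RR^n$ be $\cF$-measurable. Then w.h.p.
\begin{align*}
&\text{\rm(i)}\ \ \|(T_A-T_G)\phi\|_\infty\le C\delta\|\phi\|_\infty,&&\text{\rm(ii)}\ \ \|T_A-T_G\|_*\le C\delta,\\
&\text{\rm(iii)}\ \ \|T_A\bar\sigma\|_\infty\le C\delta,&&\text{\rm(iv)}\ \ \max_id_i\le C+n^{1-c_0}/m .
\end{align*}
\end{lem}
\begin{proof}
Let $\bar M_{ij}=M_{ij}1_{\{M_{ij}\le L\}}$. By~\eqref{eq:clean}, $A_{ij}=G_{ij}\bar M_{ij}(1+O(\delta))$. It suffices to prove the lemma for the matrix $(G_{ij}\bar M_{ij})$. Indeed, (i) with $\phi=\one$ then bounds its row and column means, so the factor $1+O(\delta)$ changes the operator by $O(\delta)$ in both norms.

We have $M^k1_{\{M>L\}}\le L^{k-t}M^t$ for $k\in\{0,1\}$. Thus, on $\Omega$, \eqref{eq:mgf} gives
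\begin{equation}\label{eq:tail}
\EE_\zeta\big[M_{ij}^kM_{i'j}^l1_{\{M_{ij}>L\}}\big]\le2L^kq\qquad(i\ne i',\ k,l\in\{0,1\}).
\end{equation}
Since $Lq\le\delta^2$, combining~\eqref{eq:tail} with~\eqref{eq:mgf} yields, for $i\neq i'$,
\begin{equation}\label{eq:mom}
\EE_\zeta\bar M_{ij}=1+O(\delta^2),\qquad\EE_\zeta\bar M_{ij}\bar M_{i'j}=1+O(\delta^2),\qquad\EE_\zeta\bar M_{ij}^2\le2V .
\end{equation}
Given $\cF$ and the $\eta_i$, the columns of $M$ are independent. Given $\cF$ and the $\zeta_j$, its rows are independent, and the analogs of~\eqref{eq:tail} and~\eqref{eq:mom} hold on $\Omega'$.

(i) Apply (F1) and~\eqref{eq:mom} to each row under the first conditioning, and to each column under the second.

(ii) Let $D$ have entries $G_{ij}(\bar M_{ij}-1)$ and columns $D_j$. Under the second conditioning, (F2) shows that w.h.p.\ $\|D_j\|_2^2\le b:=C(mV+L^2\log n)$ for all $j$. Under the first conditioning, \eqref{eq:mom} shows that $\EE_\zeta D_jD_j^T$ has diagonal entries $O(V)$ and off-diagonal entries $O(\delta^2)$. Its norm is therefore at most $C(V+m\delta^2)\le Cm\delta^2$. Applying (F2) to the conditionally independent matrices $D_jD_j^T1_{\{\|D_j\|_2^2\le b\}}$, we get w.h.p.
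\[
\|D\|_2^2\le Cmn\delta^2+Cb\log n\le Cmn\delta^2 .
\]

(iii) Fix a row $i$. Under the first conditioning, the variables $\bar M_{ij}\min\{1,d_j'\}$ are independent over $j$ and lie in $[0,L]$. Since $\bar M_{ij}=0$ when $(i,j)$ is heavy, their means are at most
\[
\sum_{i'\ne i}\EE_\zeta\big[M_{ij}1_{\{M_{i'j}>L\}}\big]\le2mq .
\]
By (F2), their average is at most $C\delta$. For a column $j$, use the second conditioning and the variables $\bar M_{ij}\min\{1,d_im/n\}$. They are independent over $i$, with means at most $(m/n)\cdot n\cdot2q$, so the same bound follows.

(iv) Under the first conditioning, $d_i$ is a sum of independent indicators with $\EE_\zeta d_i\le2nq\le2n^{1-2c_0}/m$. For $k=\lceil k_0+n^{1-c_0}/m\rceil$, the probability that $d_i\ge k$ is at most $(e\,\EE_\zeta d_i/k)^k\le(2en^{-c_0})^{k_0}$. Take $k_0$ to be a large constant.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:strong}}\label{app:main}
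Suppose that $L$ and $t$ are chosen so that $\delta\le n^{-c_0}$. By~\eqref{eq:clean} and Lemma~\ref{lem:trunc}, the hypotheses of Lemma~\ref{lem:scale} hold w.h.p., with $C\delta$ and $c_0/2$ in place of $\delta$ and $c_0$. Writing $\sigma=((\sigma_i),(\sigma_j'))$, we obtain
\begin{equation}\label{eq:struct}
R_{ij}=(1-\sigma_i)(1-\sigma_j')G_{ij}M_{ij}(1+O(\delta)),\qquad0\le\sigma\le\bar\sigma,\qquad\langle\bar\sigma,\one\rangle_*\le C\delta .
\end{equation}
Let $R^\circ=\diag(\alpha)A\diag(\beta)$ be the light part of $R$, and decompose
\[
R^\circ-G=\diag(\alpha)(A-G)\diag(\beta)+\big(G_{ij}(\alpha_i\beta_j-1)\big)_{i,j}.
\]
We have $\|\rho\|_\infty\le2$ and $\|\rho-\one\|_*\le C\sqrt\delta$. Bounding the first term by Lemma~\ref{lem:trunc}(ii) and the second by its Frobenius norm gives
\begin{equation}\label{eq:light}
\|T_{R^\circ}-T_G\|_*\le C\sqrt\delta,\qquad\max_{i,j}R^\circ_{ij}\le CL .
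\end{equation}
If there is no heavy entry, then $\sigma=0$ and $R_{ij}=A_{ij}(1+O(\delta))$. The Schur test and Lemma~\ref{lem:trunc}(ii) then give~\eqref{eq:main} with $\Delta=\delta$. By~\eqref{eq:tail}, the probability that a heavy entry exists is at most $2mnq+\Pr(\Omega^c)$. It remains to choose $L$ and $t$.

\textit{Theorem~\ref{thm:main}(a).} Here $v\le C$. Take $L=m^{1/4}$ and $t=4(\tau+4)/\gamma$. Then $q\le Cn^{-\tau-4}$, $V\le C$, and $\delta\le C(E\sqrt{\log p}+\sqrt{\log m/m})$. The claim follows.

For the remaining cases, given $\theta\le\theta_0<1$ and a small constant $a>0$, we take
\begin{equation}\label{eq:choice}
L=m^{1-a},\qquad t=\frac{1+\theta_0^{-2}}2 .
\end{equation}
Since $v\le2\theta_0^2\log m$,
\begin{equation}\label{eq:q}
mq\le m^{(t-1)(t\theta_0^2-1)+at}=m^{-\cI(\theta_0)+at},\qquad\cI(\theta):=\left(\frac{1-\theta^2}{2\theta}\right)^2,
\end{equation}
with equality if $\theta=\theta_0$. The function $\cI$ is strictly decreasing on $(0,1]$, with $\cI(\theta_1)=\ell$ and $\cI(1)=0$. If $\theta_0$ stays in a compact subset of $(0,1)$ and $a$ is small enough, then $t$ is bounded and $\delta\le n^{-c_0}$ for some $c_0>0$.

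\textit{Theorem~\ref{thm:main}(b).} Take $\theta_0=\max\{\theta_1-\kappa,\theta_1/2\}$. Then $\cI(\theta_0)\ge\ell+c$, uniformly over $\ell\in[1,1/\gamma]$. For small $a$ we get $mnq\le m^{\ell-\cI(\theta_0)+at}\le n^{-c}$, which proves the claim.

\textit{Theorem~\ref{thm:strong}.} Take $\theta_0=1-\kappa$. Then~\eqref{eq:struct} gives~\eqref{eq:strongentry}. In terms of $R$, the cap equals $um$. By~\eqref{eq:light}, it does not affect the light entries when $u\ge Cm^{-a}$. The capped heavy part has column means at most $1$. By Lemma~\ref{lem:trunc}(iv), its row means are at most
\[
\max_id_i\,um/n\le Cum/n+n^{-c_0}.
\]
The Schur test and~\eqref{eq:light} now give~\eqref{eq:strongop}. \qed

\section{Proof of Proposition~\ref{prop:subg}}\label{app:subg}
Equations~\eqref{eq:reduce} and~\eqref{eq:clean} hold with the $G$ and $M$ of the proposition. Put $b=E^2\sqrt p\le C/\log p$, and let $H$ be the matrix with rows $\eta_i^T$. By (F4), w.h.p.\ all noise vectors have norm at most $CE\sqrt p$, and $\|H\|_2\le CE(\sqrt m+\sqrt p)$.

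Condition on such $\eta_i$ and on the latent and nuisance variables. The $Z_{ij}$ are then independent over $j$, with mean zero and sub-Gaussian norm at most $Cb$. Sub-Gaussian tail bounds and (F4) give w.h.p., for all $i$,
\[
\max_j|Z_{ij}|\le Cb\sqrt{\log n}\le1,\qquad\frac1n\sum_jZ_{ij}^2\le Cb^2,\qquad\Big|\frac1n\sum_jG_{ij}Z_{ij}\Big|\le C\sqrt{\frac{\log n}{n}} .
\]
The same bounds hold for the columns, with $m$ summands. The matrix $A_{ij}=G_{ij}e^{Z_{ij}+Q_{ij}}$ is thus bounded above and below, and
\begin{equation}\label{eq:taylor}
A_{ij}=G_{ij}+G_{ij}Z_{ij}+O(Z_{ij}^2+E\sqrt{\log p}).
\end{equation}
Its row and column means are $1+O(\Delta)$, and $\Delta\to0$. Lemma~\ref{lem:scale}, applied to the triple $(A,A,0)$, gives $R_{ij}=A_{ij}(1+O(\Delta))$. This proves the entrywise bound.

By the Schur test, this relative error and the remainder in~\eqref{eq:taylor} contribute $O(\Delta)$ to $\|T_R-T_G\|_*$. Under the conditioning above, the matrix $(G_{ij}Z_{ij})$ has independent mean-zero columns of sub-Gaussian norm at most $CE\|H\|_2$. By (F4), its contribution is at most
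\[
CE\|H\|_2\frac{\sqrt n}{\sqrt{mn}}\le C(E^2+b/\sqrt m)\le C\Delta .
\]
This proves the operator-norm bound. \qed

\section{Proof of Corollary~\ref{cor:emb}}\label{app:emb}
We first compare the singular values of $W^\sharp$ and $\mathscr W$, following~\cite{RBD}. Let $\mathscr W_1$ be the operator with kernel $\cW^\sharp$ from $L^2(\mu_2)$ to the $L^2$ space of the empirical measure of the $X_i$. Let $\mathscr W_2$ be obtained by also replacing $\mu_2$ with the empirical measure of the $Y_j$. It has the same singular values as $W^\sharp$.

The operator $\mathscr W_1^*\mathscr W_1$ is an average of $m$ independent rank-one operators of norm at most $\Lambda^2$, with mean $\mathscr W^*\mathscr W$. Given the $X_i$, the operator $\mathscr W_2\mathscr W_2^*$ is an average of $n$ such operators, with mean $\mathscr W_1\mathscr W_1^*$. By (F5) in the Hilbert--Schmidt norm and Weyl's inequality, the squared singular values of $W^\sharp$ and $\mathscr W$ differ by at most $C\sqrt{\log n/m}$. Together with~\eqref{eq:main}, this shows that $s_k$ is the only eigenvalue of $T_R$ within $\kappa/2$ of $\lambda_k$, and that it is simple.

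Let $\phi=((\phi_k(X_i))_i,(\phi_k'(Y_j))_j)$. Since $\lambda_k\ge\kappa$, we have $\|\phi\|_\infty\le\Lambda/\kappa$. By (F1), w.h.p.
\begin{equation}\label{eq:trial}
\|T_G\phi-\lambda_k\phi\|_\infty+\big|\|\phi\|_*^2-2\big|\le C\sqrt{\log m/m}.
\end{equation}
In the setting of Theorem~\ref{thm:main}, Appendix~\ref{app:main} shows that $R_{ij}=A_{ij}(1+O(\Delta))$. Hence Lemma~\ref{lem:trunc}(i) and~\eqref{eq:trial} give $\|T_R\phi-\lambda_k\phi\|_\infty\le C\Delta$. Expand $\phi$ in eigenvectors of $T_R$. For a suitable sign of $\psi=(\sqrt m\,\mathbf u_k,\sqrt n\,\mathbf v_k)$, we find
\begin{equation}\label{eq:l2}
|s_k-\lambda_k|+\|\psi-\phi\|_*\le C\Delta .
\end{equation}
With $N=T_R-T_G$, the equation $T_R\psi=s_k\psi$ can be written as
\[
(s_k-N)(\psi-\phi)=T_G(\psi-\phi)+(T_R-s_k)\phi .
\]
The right-hand side is $O(\Delta)$ in the uniform norm, so Lemma~\ref{lem:res} gives $\|\psi-\phi\|_\infty\le C\Delta$.

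In the setting of Theorem~\ref{thm:strong}, replace $R$ by $\sqrt{mn}\,W^{[u]}$. We may assume that $\Delta$ is below a small constant, since otherwise the claim is trivial. The derivation of~\eqref{eq:l2} needs only the isolation of $s_k$ and the bound $\|T_R\phi-\lambda_k\phi\|_*\le C\Delta$. Both follow from~\eqref{eq:strongop} and~\eqref{eq:trial}. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
Here $v_{ij}=v=2\theta^2\log m$ for all $i$ and $j$.

\subsection{Between the thresholds}
Use~\eqref{eq:choice} with $\theta_0=\theta$, and write $\cI=\cI(\theta)$. Then $c\le\cI\le\ell-c$ and $q=m^{-1-\cI+at}$. The constant $a$ will be small, and constants multiplying $a$ in exponents do not depend on it. Call $(i,j)$ \textit{giant} if $M_{ij}\ge m^{1+a}$. We count giant entries conditionally on $\cF$.

\textit{Existence of giant entries.} Let $b=a/(2\theta^2)$ and $s=t+2b$. An entry is giant exactly when $Z_{ij}\ge(s-b)v$. On $\Omega$, \eqref{eq:mgf} gives $\EE_\zeta e^{sZ_{ij}}\ge\frac12e^{s^2v/2}$ and
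\[
\EE_\zeta\big[e^{sZ_{ij}}1_{\{|Z_{ij}-sv|>bv\}}\big]\le e^{-b^2v}\sum_{\pm}\EE_\zeta e^{sZ_{ij}\pm b(Z_{ij}-sv)}\le4e^{s^2v/2-b^2v/2}.
\]
For large $n$, the event $|Z_{ij}-sv|\le bv$ therefore has conditional probability at least $\frac14e^{-s^2v/2-sbv}$. Since $\theta^2t^2=1+\cI$, each entry is giant with probability at least $m^{-1-\cI-Ca}$. The number $N_g$ of giant entries thus satisfies $\EE N_g\ge m^{\ell-\cI-Ca}$.

Two entries that share no index are independent. Two entries in the same row or column are both heavy with probability at most $5q^2$. This follows from conditional independence and~\eqref{eq:tail}, once $\Omega$ and $\Omega'$ are chosen to fail with probability at most $n^{-4}\le q^2$. Hence
\[
\frac{\operatorname{Var}N_g}{(\EE N_g)^2}\le\frac{\EE N_g+10mn^2q^2}{(\EE N_g)^2}\le m^{-(\ell-\cI)+Ca}+10m^{-1+Ca}.
\]
For small $a$, it follows that $N_g\ge\frac12\EE N_g\ge n^c$ with probability at least $1-n^{-c}$. Since $R_{ij}\le m$ and $G_{ij}\ge\Lambda^{-1}$, any giant entry proves (i).

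\textit{Spurious singular values.} Let $n\le C_0m$. The expected number of heavy entries that share a row or column with another heavy entry is at most $10mn^2q^2\le Cm^{-\cI+Ca}\,\EE N_g$. By Markov's inequality, with probability at least $1-n^{-c}$, at least $n^c$ giant entries are the only heavy entry in their row and column.

For such an entry, $\sigma_i=R_{ij}/n\le R_{ij}/m=\sigma_j'$. By~\eqref{eq:struct},
\[
m\ge R_{ij}\ge c(1-\sigma_j')^2m^{1+a},\qquad\text{so}\qquad W_{ij}=\sigma_j'\sqrt{m/n}\ge\sqrt{m/n}-Cm^{-a/2}.
\]
As $W^\sharp_{ij}\le\Lambda/m$, this gives the lower bound on $\|W-W^\sharp\|_2$. Any $k\le m^{a/2}$ of these entries form the diagonal of a $k\times k$ submatrix of $W$. Its other entries are light, so they are at most $Cm^{-a}$ by~\eqref{eq:light}. The smallest singular value of this submatrix, and hence $s_k$, is at least $\sqrt{m/n}-Cm^{-a/2}$. This proves (ii).

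\textit{Localization.} Let $m=n$. Then $\bar\sigma$ is the indicator of the set $\mathcal B$ of rows and columns that contain a heavy entry, and $|\mathcal B|\le C\delta n$ by~\eqref{eq:struct}. For $2\le k\le n^c$, let $\psi=(\sqrt n\,\mathbf u_k,\sqrt n\,\mathbf v_k)$ and $\psi'=(\one-\bar\sigma)\psi$. Outside $\mathcal B$ we have $s_k\psi=T_{R^\circ}\psi$. So~\eqref{eq:light} gives
\[
s_k\|\psi'\|_*\le\|T_G\psi\|_*+C\sqrt\delta .
\]
Both $\mathbf u_k$ and $\mathbf v_k$ have mean zero. Hence $T_G\psi=T_{G'}\psi$ for the nonnegative matrix $G'=G-J/\Lambda$. The Schur test gives $\|T_{G'}\|_*\le1-1/\Lambda+C\delta$. Also, $\|T_{G'}(\psi-\psi')\|_\infty\le\Lambda\langle|\psi|,\bar\sigma\rangle_*\le C\sqrt\delta$. Therefore
\[
(s_k-1+1/\Lambda-C\delta)\,\|\psi'\|_*\le C\sqrt\delta .
\]
Since $s_k\ge1-n^{-c}$ by (ii), this proves (iii).

\subsection{Above the second threshold}
Condition on $\cF$ and on the $\eta_i$, and assume that $\Omega$ holds. Let
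\[
\hat w_{ij}=(2/\eps)B_j'^T(\mathbf h_i+\eta_i),\qquad\hat Z_{ij}=\langle\hat w_{ij},\xi_j'\rangle,\qquad\pi=W/\sqrt{mn}.
\]
The matrix $\pi$ has row sums $1/m$ and column sums $1/n$. It is a scaling of $(e^{\Theta_{ij}})$, where $\Theta_{ij}=\hat Z_{ij}+2\langle\mathbf h_i+\eta_i,\mathbf h_j'\rangle/\eps$ and the last term is fixed by the conditioning. Since $\|\hat w_{ij}-w_{ij}\|_2\le CE$, \eqref{eq:gram} gives, with $\varpi=n^{-c}$,
\begin{equation}\label{eq:gram2}
\|\hat w_{ij}\|_\infty\le\varpi,\qquad\big|\langle\hat w_{ij},\hat w_{i'j}\rangle-v1_{\{i=i'\}}\big|\le\varpi .
\end{equation}
We bound $\mathcal E=\EE_\zeta\sum_{i,j}\pi_{ij}\hat Z_{ij}$ from both sides.

\textit{Upper bound.} Assumption~\ref{as:level} gives $\theta\le C$. By Jensen's inequality, \eqref{eq:cum}, and $v=2\theta^2\log m$,
\begin{equation}\label{eq:upper}
\mathcal E\le\frac1n\sum_j\EE_\zeta\max_i\hat Z_{ij}\le\frac\theta n\sum_j\log\sum_i\EE_\zeta e^{\hat Z_{ij}/\theta}\le v\,(1/\theta+C\varpi).
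\end{equation}

\textit{Derivatives of the plan.} Let $\Pi$ be the orthogonal projection in $L^2(\pi)$ onto the matrices of the form $(f_i+g_j)$. It has rank $m+n-1$. For $w\in\RR^{m\times n}$, put $\tilde w=w-\Pi w$. Along the line $\Theta+sw$, the matrix $\partial_s\log\pi$ differs from $w$ by an element of the range of $\Pi$. It is also orthogonal to that range, because the marginals are fixed. Hence $\partial_s\log\pi=\tilde w$. The function $F(s)=\sum\pi w$, summed over all entries, therefore satisfies
\begin{equation}\label{eq:der}
F'=\sum\pi\tilde w^2,\qquad F''=\sum\pi\tilde w^3 .
\end{equation}
The second identity uses that $\partial_s\tilde w$ lies in the range of $\Pi$, and so is orthogonal to $\tilde w$.

Now let $w$ be supported on column $j$. Write $(\Pi w)_{ij'}=f_i-g_{j'}$ with $g_j=0$. Orthogonality to the columns shows that each $g_{j'}$ with $j'\ne j$ is a weighted average of the $f_i$. Orthogonality to the rows gives
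\[
\pi_{ij}(w_{ij}-f_i)+\sum_{j'\ne j}\pi_{ij'}(g_{j'}-f_i)=0 .
\]
Evaluating this where $f$ is largest and smallest shows that all $f_i$, and all $g_{j'}$ with $j'\ne j$, lie in $[\min_iw_{ij},\max_iw_{ij}]$. In particular, every entry of $\tilde w$ is at most $2\max_i|w_{ij}|$ in absolute value.

Let $H^{(j)}\in\RR^{m\times m}$ be the matrix of the quadratic form $w\mapsto\sum\pi\tilde w^2$ on matrices supported on column $j$. Take $w$ to be the indicator of $(i,j)$. Then $0\le f\le1$ and $H^{(j)}_{ii'}=\pi_{i'j}(1_{\{i=i'\}}-f_{i'})$. These numbers sum to zero over $i'$ and are nonpositive for $i'\ne i$. Writing $\Pi_{ij}=f_i\in[0,1]$ for the diagonal entry of $\Pi$ at $(i,j)$, we get
\begin{equation}\label{eq:H}
H^{(j)}_{ii}=\pi_{ij}(1-\Pi_{ij}),\qquad\sum_{i'}|H^{(j)}_{ii'}|\le2\pi_{ij},\qquad\sum_{i,j}\Pi_{ij}^2\le\tr\Pi\le2n .
\end{equation}

\textit{Lower bound.} Fix $j$ and $k\le p$. Regard $F=\sum_i\pi_{ij}\hat w_{ij}[k]$ as a function of $\xi=\xi_j'[k]$, with all other coordinates frozen. By~\eqref{eq:gram2}, \eqref{eq:der}, and the bound on $\tilde w$, we have $|F''|\le2\varpi F'$. Hence $F'(0)e^{-2\varpi|s|}\le F'(s)\le F'(0)e^{2\varpi|s|}$. Since $\xi$ is centered and sub-Gaussian with variance $1$,
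\[
\EE\,\xi F(\xi)=\EE\,\xi(F(\xi)-F(0))\ge F'(0)\,\EE\,\xi^2e^{-2\varpi|\xi|}\ge(1-C\varpi)\,\EE F'(\xi).
\]
Sum over $j$ and $k$, and use~\eqref{eq:gram2} and~\eqref{eq:H}:
\[
\mathcal E\ge(1-C\varpi)\,\EE_\zeta\sum_{j}\sum_{i,i'}H^{(j)}_{ii'}\langle\hat w_{ij},\hat w_{i'j}\rangle\ge v\Big(1-\EE_\zeta\sum_{i,j}\pi_{ij}\Pi_{ij}-C\varpi\Big).
\]
By the Cauchy--Schwarz inequality, $\sum\pi_{ij}\Pi_{ij}\le\sqrt{2n}\,\|\pi\|_F=\sqrt{2/m}\,\|W\|_F$. Comparing with~\eqref{eq:upper} gives
\[
\EE_\zeta\|W\|_F/\sqrt m\ge(1-1/\theta)/\sqrt2-C\varpi\qquad\text{on }\Omega .
\]
Since $\Omega$ holds w.h.p., the first bound in (b) follows. The second follows from $\|W-W^\sharp\|_2\ge(\|W\|_F-\|W^\sharp\|_F)/\sqrt m$ and $\|W^\sharp\|_F\le\Lambda$. \qed
\end{appendices}

\end{document}
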